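# How Small a Local Difference Can Be Found? Exact Thresholds for Populations of Persistence Diagrams under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations of persistence diagrams are usually compared on finitely many neighborhoods, fixed beforehand or chosen on a pilot sample. We remove this choice and determine the smallest local contrast that can be found. We construct a confidence band for the landmark contrasts at all centers and all radii. It has finite-sample coverage for every pair of laws on diagrams with at most $n$ points, whatever the dependence among the points and whatever the group sizes. For a response with values in $[0,1]$ and standard deviation $\omega$, its leading half-width is $\omega\sqrt{2\log(1/\omega^2)/N_{\rm eff}}$, where $N_{\rm eff}$ is the effective sample size. Asymptotically, this is the exact threshold for finding one contrast, and twice this value is the exact threshold for finding all of them. The lower bounds hold near every population with a locally regular mean measure, and they apply to all procedures, including those that use a pilot. The tent shape of the landmarks matters: for counts in squares, four dependent points raise the threshold by a factor of exactly $\sqrt2$. The proofs rest on an approximation theorem for arbitrary measures. It also shows that the Dümbgen–Spokoiny calibration, with variance in place of volume, holds for every Gaussian noise dominated by white noise in $\mathbb R^d$ precisely when a product spline window has order at least $d/2$. Landmarks in the plane have exactly the critical order.

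## 1 Introduction

The points of a persistence diagram are computed from a single filtration, and there is no general reason for them to be independent. Population comparisons therefore treat the diagram as the sampling unit. Robinson and Turner (2017) give a permutation test of this kind. Han, Kim and Kim (2026) obtain minimax rates for a global test of weighted persistence intensities.

For local comparisons, Moon and Lazar (2023) test the pixels of persistence images. Bagchi et al. (2026) use a multiplier bootstrap to obtain simultaneous intervals for finitely many tent-shaped landmark responses. Their coverage guarantee is approximate and requires variances bounded away from zero. Their detection bound grows with the number of landmarks, and their lower bound concerns a fixed disjoint family. They leave open finite-sample calibration, optimality over overlapping or learned neighborhoods, and recovery of the changed support. Recent Gaussian approximations allow arbitrary covariances at nearly the root-$N$ rate (Chernozhukov et al., 2026; Lopes and Masini, 2026), but do not determine how large the maximum over all landmarks is.

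The cost of searching all locations and scales is known exactly for white noise (Dümbgen and Spokoiny, 2001; Datta and Sen, 2021) and in models with independent observations (Walther, 2010; Rohde, 2011; König, Munk and Werner, 2020). There are also multiscale tests for weakly dependent series (Khismatullina and Vogt, 2020). In these models a statistic has small variance only when its window is small. For diagrams this fails. Contributions of dependent points can cancel, so many large, nearly coincident neighborhoods can have small and quite different fluctuations.

**This paper.** We show that such cancellation cannot raise the cost of searching over landmarks.

1. *A band at every resolution* (Theorem 1). For every pair of populations, the landmarks with standard deviation near $\omega$ cost no more than $1/\omega^2$ tests, up to logarithmic factors. The resulting band needs no grid, pilot or lower bound on variances. It also estimates the changed support (Corollary 2).
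2. *Exact thresholds* (Theorems 3 and 4). The band attains the optimal constants for finding one contrast and for finding all of them. No pilot improves these constants.
3. *The shape of the response matters* (Theorems 5 and 6). The same statements are false for counts in squares, whose exact threshold we also find. In general dimension we identify the smoothness that makes a scan robust to dependence.

## 2 Local contrasts

**Diagrams and landmark responses.** Let $\mathcal D_n$ be the set of diagrams in a fixed frame with at most $n$ points, counted with multiplicity. For a bounded measurable function $f$ on the plane and a landmark $\theta=(p,r)$ with center $p$ and radius $r>0$, put
$$
\Phi_f(D)=\frac1n\sum_{a\in D}f(a),\qquad
\varphi_\theta(a)=\Bigl(1-\frac{\|a-p\|_\infty}{r}\Bigr)_+,\qquad
\Phi_\theta=\Phi_{\varphi_\theta}\in[0,1].
$$
When $r$ is at most half the lifetime of $p$, this is the response of Bagchi et al. (2026) with weight $1/(nr)$. Other weights only rescale the intervals. Our upper bounds hold for all $\theta$, and our lower bounds for diagrams use only landmarks that satisfy this cap.

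**Sampling.** We observe independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_{m'}\sim Q$, with $m,m'\ge2$. Let $N=m+m'$ and $N_{\rm eff}=mm'/N$. Define
$$
\delta(f)=\mathbb E_P\Phi_f-\mathbb E_Q\Phi_f,\qquad
\omega(f)^2=\frac{m'}N\operatorname{Var}_P\Phi_f+\frac mN\operatorname{Var}_Q\Phi_f .
$$
Write $\delta_\theta$ and $\omega_\theta$ when $f=\varphi_\theta$. Hats denote the same quantities for the two empirical laws. Thus $\hat\delta_\theta$ has mean $\delta_\theta$ and variance $\omega_\theta^2/N_{\rm eff}$.

Let $\bar\mu_P,\bar\mu_Q$ be the mean counting measures, and let $\mu=(m'\bar\mu_P+m\bar\mu_Q)/(Nn)$. This measure has mass at most one. By the Cauchy–Schwarz inequality,
$$
\Phi_f^2\le\Phi_{f^2},\qquad\text{and hence}\qquad \omega(f)\le\|f\|_{L^2(\mu)}. \tag{1}
$$
No reverse inequality is available in general.

## 3 Inference without neighborhood choice

**A simultaneous band.** For $0<\alpha<1$ and $0\le x\le1$, set
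$$
u(x)=\log\frac{e^3}{\alpha\max\{x^2,1/N_{\rm eff}\}},\qquad
h_C(x)=x\sqrt{\frac{2\{u(x)+C\log u(x)\}}{N_{\rm eff}}}+\frac{Cu(x)}{N_{\rm eff}} . \tag{2}
$$
With the absolute constant $C_0$ of Theorem 1, define
$$
\mathcal C_\theta=[\hat\delta_\theta\pm h_{C_0}(\hat\omega_\theta)],\qquad
\widehat R=\{\theta:0\notin\mathcal C_\theta\}. \tag{3}
$$
This has the form of an empirical Bernstein interval (Maurer and Pontil, 2009) with a Bonferroni correction for $\min\{1/\hat\omega_\theta^2,N_{\rm eff}\}$ tests. Each landmark in $\widehat R$ is reported with the sign of $\hat\delta_\theta$.

**Distance to the change.** Let $S$ be the support of $|\bar\mu_P-\bar\mu_Q|$, and let $d(x,S)$ be the $\ell_\infty$ distance to it. We estimate this distance by
$$
\hat d(x)=\inf\{\|x-p\|_\infty+r:(p,r)\in\widehat R\}.
$$

**Multiplier calibration.** The constant $C_0$ can be avoided asymptotically. With independent standard normal $e_i,e_j'$ and group means $\bar\Phi^X_\theta,\bar\Phi^Y_\theta$, let
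$$
G^*_\theta=\sqrt{N_{\rm eff}}\Bigl\{\frac1m\sum_ie_i\bigl(\Phi_\theta(X_i)-\bar\Phi^X_\theta\bigr)-\frac1{m'}\sum_je_j'\bigl(\Phi_\theta(Y_j)-\bar\Phi^Y_\theta\bigr)\Bigr\}.
$$
For a floor $0<\tau\le1/2$, put $\tilde\omega_\theta=\max\{\hat\omega_\theta,\tau\}$. Write $\Gamma(x)=\sqrt{2\log(1/x^2)}$. Let $\hat\kappa$ be the conditional $(1-\alpha)$-quantile of $\sup_\theta\{|G_\theta^*|/\tilde\omega_\theta-\Gamma(\tilde\omega_\theta)\}_+$. For a fixed $\eta>0$, use the intervals
$$
\hat\delta_\theta\pm\tilde\omega_\theta\{\Gamma(\tilde\omega_\theta)+\hat\kappa+\eta\}/\sqrt{N_{\rm eff}} . \tag{4}
$$

## 4 Theory

All proofs are in Appendix A.

**Theorem 1 (Simultaneous band).** *There are absolute constants $C_0,C_1$ such that the following holds for all $n$, $m$, $m'$, $\alpha$ and all laws $P,Q$ on $\mathcal D_n$. With probability at least $1-\alpha$,*
$$
|\hat\delta_\theta-\delta_\theta|\le h_{C_0}(\hat\omega_\theta)\le h_{C_1}(\omega_\theta)\qquad\text{for every landmark }\theta .
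$$

On this event every reported sign is correct. Centers and radii may be chosen freely after looking at all the data.

**Why dependence does not matter.** A count of the tents with small $L^2(\mu)$ norm would not prove Theorem 1, because a tent with large norm can have small variance. We use instead a property that survives any contraction of the norm: closeness to a few subspaces of bounded dimension.

We state it in $\mathbb R^d$. A *spline window of order $k\ge1$* is a function $W:\mathbb R^d\to[0,1]$ that vanishes outside $[-1,1]^d$ and has the following property. For some integer $q$, the function $\psi(y,r)=r^qW(y/r)$ on $\{r>0\}$ has locally Lipschitz derivatives of order $k-1$ and is a polynomial on each cell of a finite arrangement of hyperplanes. The tent has order one, and
$$
W_k(y)=\prod_{i=1}^d(1-y_i^2)_+^k
$$
has order $k$. For a general window we write $\varphi_\theta(a)=W((a-p)/r)$.

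**Theorem 2 (Subspace cover).** *Let $W$ be a spline window of order $k\ge d/2$, and let $\mu$ be any measure on $\mathbb R^d$ of mass at most one. There is $C$, depending only on $W$, with the following properties.*

*(a) For $0<\epsilon\le1$, there are at most $C\epsilon^{-2}\log^3(e/\epsilon)$ linear spaces of bounded functions, each of dimension at most $C$, such that every $\varphi_\theta$ is within $\epsilon$ of one of them in $L^2(\mu)$.*

*(b) Let $\omega$ be any seminorm with $\omega\le\|\cdot\|_{L^2(\mu)}$, and let $0<\epsilon\le\sigma\le1$. A family of functions $\varphi_\theta$ with $\omega(\varphi_\theta)\le\sigma$ and pairwise $\omega$-distances greater than $\epsilon$ has size at most*
$$
C\sigma^{-2}(\sigma/\epsilon)^{C}\log^3(e/\epsilon). \tag{5}
$$

Part (a) bounds a nonlinear width in the sense of Temlyakov (1998). Part (b) is the entropy condition of Dümbgen and Spokoiny (2001), with a logarithmic factor as in Datta and Sen (2021). It now holds for every covariance allowed by (1). The proof of Theorem 1 applies unchanged to point patterns in $\mathbb R^d$ and any such window, with constants depending on $W$.

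**Corollary 1 (Multiplier calibration).** *For every data set, $\hat\kappa\le C\sqrt{\log(e/\alpha)}$ with an absolute constant $C$. Fix $n,P,Q$, and let $N\to\infty$ with $m/N\to\lambda\in(0,1)$, $\tau\to0$ and $\tau\sqrt{N_{\rm eff}}/\log N_{\rm eff}\to\infty$. Then the lower limit of the simultaneous coverage of (4) is at least $1-\alpha$.*

**Corollary 2 (Spatial extent).** *On the event of Theorem 1, for every $x$,*
$$
d(x,S)\le\hat d(x)\le\inf\{\|x-p\|_\infty+r:\ |\delta_{(p,r)}|>2h_{C_1}(\omega_{(p,r)})\}.
$$
*Suppose also that both mean measures have bounded densities and $S\neq\varnothing$. Assume that for all small $r$, each point of $S$ is within $r$ of a center $p$ with $|\delta_{(p,r)}|\ge c_0r^{2+\beta}$, where $c_0>0$ and $\beta\ge0$. Then, on the same event,*
$$
\sup_x|\hat d(x)-d(x,S)|=O\bigl((\log N_{\rm eff}/N_{\rm eff})^{1/(2+2\beta)}\bigr).
$$

The estimator does not use $\beta$ or $c_0$.

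**The exact thresholds.** Put
$$
b(\omega)=\omega\sqrt{\frac{2\log(1/\omega^2)}{N_{\rm eff}}}.
$$
Fix $\alpha$ and let $N_{\rm eff}\to\infty$, with no condition on $m/m'$. Choose sequences $\bar\sigma\to0$ and $\underline\sigma$ with $N_{\rm eff}\underline\sigma^2/\log N_{\rm eff}\to\infty$. A landmark is *in range* if $\underline\sigma\le\omega_\theta\le\bar\sigma$.

**Theorem 3 (Detection).** *Fix $c>1$. The following hold uniformly in $n$, $P$ and $Q$.*

*(a) Any given landmark in range with $|\delta_\theta|\ge c\,b(\omega_\theta)$ is reported by (3), with the correct sign, with probability tending to one.*

*(b) With probability tending to one, all landmarks in range with $|\delta_\theta|\ge2c\,b(\omega_\theta)$ are reported with the correct signs, and all intervals in range have half-width at most $c\,b(\omega_\theta)$.*

These constants cannot be lowered, even near a known population.

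**Theorem 4 (Lower bounds at every regular population).** *Fix $n$ and a law $P_*$ on $\mathcal D_n$ whose mean measure has, on some open square, a density bounded away from zero and infinity. Fix $0<c<1$, and let $r\to0$ with $N_{\rm eff}r^2/\log N_{\rm eff}\to\infty$.*

*There are $\ell$ disjoint landmarks of radius $r$ and pairs $(P_z,Q_z)$, $z\in\{0,1,2\}^\ell$, with $P_0=Q_0=P_*$. Their densities with respect to $P_*$ tend uniformly to one. Under $(P_z,Q_z)$, uniformly in $j$ and $z$,*
$$
\omega_j\asymp r,\qquad \delta_j=z_j\,(c+o(1))\,b(\omega_j).
$$
*Moreover:*

*(a) The average power of any test over the $\ell$ unit vectors $z$ exceeds its size at $z=0$ by at most $o(1)$.*

*(b) If $z$ is uniform on $\{0,2\}^\ell$, any estimator equals $z$ with probability $o(1)$.*

By (a), the constant $1$ in Theorem 3(a) is optimal. By (b), no procedure with family-wise error control can guarantee to find all contrasts at a smaller multiple than $2$. Also by (b), no valid band can guarantee half-widths $c'b(\omega_\theta)$ with $c'<1$, because such a band would identify $z$ when $c'<c<1$. These conclusions cover pilots, cross-fitting and learned neighborhoods. Repeating a single point $n$ times shows that the constants remain minimax when $n$ grows.

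**What counts in squares cannot do.** The tent cannot be replaced by the indicator of its support.

**Theorem 5 (Counts in squares).** *Fix $n\ge4$, and replace $\varphi_\theta$ by the indicator of the open square with center $p$ and half-side $r$.*

*(a) Theorem 1 holds with the maximum in $u(x)$ replaced by its square and with constants depending on $n$. Theorem 3 holds for this $n$ with $\sqrt2\,b$ in place of $b$.*

*(b) There is a law $P_*$ on four-point diagrams with the following property. Let $0<c<1$, and let $\sigma\to0$ with $N_{\rm eff}\sigma^2/\log N_{\rm eff}\to\infty$. There are finite families of pairs $(P,Q)$, each pair having a square with $\omega_\theta\asymp\sigma$ and $\delta_\theta=(c+o(1))\sqrt2\,b(\omega_\theta)$, against which the average power of any test exceeds its size at $(P_*,P_*)$ by at most $o(1)$.*

In the worst case, then, a given standardized contrast needs twice as many diagrams if it is a contrast of counts. The last result locates the transition between the two behaviors for Gaussian noise. Let $W_0$ be the indicator of $(-1,1)^d$.

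**Theorem 6 (Critical smoothness).** *Consider centered Gaussian processes $G$, linear in $f$, with $\omega(f)^2=\operatorname{Var}G(f)\le\int f^2d\mu$ for some measure $\mu$ on $\mathbb R^d$ of mass at most one.*

*(a) Let $W$ be a spline window of order $k\ge d/2$. For every such $G$ and every countable set of $\theta$ with $\omega_\theta>0$, with probability at least $1-\alpha$,*
$$
|G(\varphi_\theta)|\le\omega_\theta\sqrt{2(v_\theta+C\log v_\theta)},\qquad v_\theta=\log\frac{e^3}{\alpha\omega_\theta^2},
$$
*throughout that set. In particular, $\sup_\theta\{|G(\varphi_\theta)|/\omega_\theta-\Gamma(\omega_\theta)\}\le C\sqrt{\log(e/\alpha)}$. Here $C$ depends only on $W$.*

*(b) Let $W=W_k$ with $k\ge0$, or let $W$ be the tent and $k=1$. There is a sequence of such processes, with $\mu$ uniform on a cube, and there are random $\theta$ with $\omega_\theta\to0$, such that*
$$
\frac{G(\varphi_\theta)}{\omega_\theta\Gamma(\omega_\theta)}\longrightarrow\sqrt{\frac{d+1}{2k+1}}\quad\text{in probability.}
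$$
*Thus the conclusion of (a) holds for these windows if and only if $k\ge d/2$.*

For tents, the calibration holds in the plane and fails in $\mathbb R^3$. The radii in (b) tend to one, so a penalty based on the radius could not replace one based on the variance.

## 5 Discussion

To first order, searching every center and radius costs no more than searching a disjoint grid for one-point diagrams, whatever the dependence within a diagram. This gives a statistical reason to prefer landmark responses to counts, in addition to their stability.

Several limits remain. We have not computed $C_0$, and the value given by the proof would be too large for small samples. The multiplier band avoids it, but has only an asymptotic guarantee. Theorem 1 covers responses with $N_{\rm eff}\omega^2=O(\log N_{\rm eff})$, but we do not obtain the exact threshold there. When $n$ grows, our constants are minimax, although a population with weakly dependent points may allow a smaller penalty. Finally, the processes in Theorem 6(b) are not claimed to arise from point patterns.

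## Appendix A. Proofs of the main results

We prove Theorem 2 first, since Theorem 1 uses it. The value of $C$ may change from line to line.

### A.1 The subspace cover: proof of Theorem 2

Within one scale we subdivide adaptively, following Birman and Solomyak (1967). Across scales we use a halving argument of the kind used for heavy paths in trees (Sleator and Tarjan, 1983). It suffices to prove (a) with error $C\epsilon$. Put $J=\lceil\log_2(2/\epsilon)\rceil$.

*1. One cube for each window.* For $t\in\{0,1/3\}^d$, the cubes
$$
2^{-j}\bigl([0,1)^d+z+(-1)^jt\bigr),\qquad j\in\mathbb Z,\ z\in\mathbb Z^d,
$$
form a nested dyadic system. These are the standard one-third shifts. Given $\theta=(p,r)$, choose $s=2^{-j}$ with $6r<s\le12r$. In each coordinate, the endpoints of the two grids at this scale are at least $s/3>2r$ apart. A closed interval of length $2r$ therefore avoids the endpoints of one grid.

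Hence the support of $\varphi_\theta$ lies in a cube $I$ of side $s$ from one of the $2^d$ systems. Assign $\theta$ to such a cube, and treat each system separately. If $\mu(I)\le\epsilon^2$, approximate $\varphi_\theta$ by zero. Call the other cubes *active*.

*2. Removing one cluster.* For an active cube $I$, let $H(I)$ be a descendant $J$ generations below $I$ with the largest mass. Put $L(I)=\mu(I\setminus H(I))$. We claim that
$$
\sum_{I\text{ active}}L(I)\le2J^2, \tag{6}
$$
where the sum runs over all scales.

If $x\in I\setminus H(I)$, the descendant $J$ generations below $I$ that contains $x$ has mass at most $\mu(I)/2$. Consider the cubes containing $x$ whose generations lie in one residue class modulo $J$. Their masses are nonincreasing and at most one, and they halve after each such occurrence. So at most $1+\log_2\epsilon^{-2}\le2J$ occurrences involve an active cube. Summing over the $J$ classes and integrating in $x$ gives (6).

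The window is Lipschitz, $r\ge s/12$, and $H(I)$ has side at most $\epsilon s$. Thus, on $H(I)$, the function $\varphi_\theta$ is uniformly within $C\epsilon$ of a constant in $[0,1]$.

*3. Active cubes with $L(I)\le\epsilon^2$.* Here $\varphi_\theta$ is within $C\epsilon$ of $c\mathbf 1_I$ in $L^2(\mu)$, for some $c\in[0,1]$. For each integer $1\le i<\epsilon^{-2}$, take a maximal disjoint family among the cubes with mass in $(i\epsilon^2,(i+1)\epsilon^2]$. It has at most $1/(i\epsilon^2)$ members.

Every cube $I$ with mass in this range meets a member $I'$. The two cubes are nested, so $\mu(I\triangle I')\le\epsilon^2$. The lines spanned by the functions $\mathbf 1_{I'}$ therefore cover this case, and there are at most $CJ\epsilon^{-2}$ of them.

*4. Active cubes with $L(I)>\epsilon^2$.* Rescale so that $s=1$. The parameters assigned to $I$ lie in the $(d+1)$-dimensional cube $\bar I\times[1/12,13/12]$. For $a\in I$, the map $\theta\mapsto\psi(a-p,r)$ is a polynomial on each cell cut out by a bounded number of hyperplanes, which depend on $a$.

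For a dyadic subcube $T$ of the parameter cube, with side $w$, let $E_T$ be the set of $a\in I\setminus H(I)$ for which one of these hyperplanes meets $T$. If $a\notin E_T$, the map is a polynomial on $T$. If $a\in E_T$, its Taylor polynomial of degree $k-1$ at the center of $T$ has error at most $Cw^k$. Hence
$$
\Bigl|\psi(a-p,r)-\sum_\nu\theta^\nu g_{T,\nu}(a)\Bigr|\le Cw^k\mathbf 1_{E_T}(a),\qquad \theta\in T,\ a\in I\setminus H(I), \tag{7}
$$
where $\nu$ runs over a fixed finite set of multi-indices and the $g_{T,\nu}$ are bounded and measurable.

A hyperplane meets at most $Cw^{-d}$ subcubes of side $w$. Since $2k\ge d$,
$$
\sum_{T\text{ of side }w}w^{2k}\mu(E_T)\le Cw^{2k-d}L(I)\le CL(I). \tag{8}
$$
Starting from the whole parameter cube, split $T$ into its $2^{d+1}$ children whenever $w^{2k}\mu(E_T)>\epsilon^2$. By (8), at most $CL(I)/\epsilon^2$ cubes of each size are split. None is split once $w\le\epsilon$. As $L(I)>\epsilon^2$, there are at most $CJL(I)/\epsilon^2$ terminal cubes.

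To a terminal cube $T$, attach the span of $\mathbf 1_{H(I)}$ and the functions $g_{T,\nu}\mathbf 1_{I\setminus H(I)}$. By (7), Step 2 and the bound $r^{-q}\le C$, every $\varphi_\theta$ assigned to $I$ with $\theta\in T$ is within $C\epsilon$ of this space. By (6), the total number of these spaces is at most $CJ^3\epsilon^{-2}$. This proves (a).

*5. Packing.* Apply (a) with error $\epsilon/4$. Members of the family assigned to the same space have approximants of seminorm at most $5\sigma/4$, with pairwise $\omega$-distances greater than $\epsilon/2$. After factoring out the null space of $\omega$, a volume comparison bounds their number by $(6\sigma/\epsilon)^C$. Multiplying by the number of spaces gives (5). ∎

### A.2 Simultaneous coverage: proof of Theorem 1

We use the following standard consequence of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and Bousquet (2002).

**Lemma A.1.** *Let $\mathcal F$ be a countable class of functions bounded by $2$. Suppose its $L^2(\Pi)$ covering numbers at radius $t\le1$ are at most $(A/t)^A$ for every probability measure $\Pi$. Let $P_m$ be the empirical law of $m$ independent draws from $P$. For $0<\epsilon\le1$ and $x>0$, with probability at least $1-e^{-x}$,*
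$$
\sup_{f\in\mathcal F:\,Pf^2\le\epsilon^2}|P_mf-Pf|\le C_A\Bigl(\epsilon\sqrt{\frac ym}+\frac ym\Bigr),\qquad y=x+\log\frac e\epsilon .
$$

By continuity it suffices to treat rational $\theta$. The subgraphs of the tents are described by a bounded number of polynomial inequalities in three parameters. The tents thus form a VC-subgraph class and have polynomial covering numbers (van der Vaart and Wellner, 1996, Theorem 2.6.7). By the first inequality in (1), so do the $\Phi_\theta$, with constants free of $n$. Lemma A.1 therefore applies to the centered responses, their squares, and their pairwise differences.

If $\omega(f)\le\epsilon$, then $\operatorname{Var}_P\Phi_f\le\epsilon^2N/m'$. We apply the lemma to the first sample with radius $\min\{1,\epsilon\sqrt{N/m'}\}\ge\epsilon$, and symmetrically to the second. In both cases its bound is at most
$$
C\bigl(\epsilon\sqrt{y/N_{\rm eff}}+y/N_{\rm eff}\bigr),\qquad y=x+\log(e/\epsilon). \tag{9}
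$$

*1. Shells.* Let $j_*$ be the first $j\ge0$ with $2^{-j}\le N_{\rm eff}^{-1/2}$. For $j<j_*$, shell $j$ consists of the landmarks with $2^{-j-1}<\omega_\theta\le2^{-j}$. Shell $j_*$ consists of the rest. Fix a shell and put
$$
\sigma=2^{-j},\qquad v=\log\frac{e^3}{\alpha\sigma^2},\qquad \epsilon=\frac\sigma v,\qquad x=\log\frac{12(j+1)^2}{\alpha}.
$$
Then $x\le\log(1/\alpha)+C\log v$ and $x+\log(e/\epsilon)\le Cv$. Throughout the shell,
$$
\tfrac12N_{\rm eff}^{-1/2}\le\sigma\le2\omega_\theta+N_{\rm eff}^{-1/2}. \tag{10}
$$
We use seven events in each shell, each failing with probability at most $e^{-x}$. The total failure probability is less than $\alpha$.

*2. Variances.* Apply (9) with radius $\sigma$ to the centered responses and to their squares, in both groups. Since centered responses are bounded by one, squaring does not increase their $L^2$ norms or the absolute values of their sample means. We obtain
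$$
|\hat\omega_\theta^2-\omega_\theta^2|\le C\bigl(\sigma\sqrt{v/N_{\rm eff}}+v/N_{\rm eff}\bigr).
$$
If $\sigma\le\sqrt{v/N_{\rm eff}}$, take square roots. Otherwise $j<j_*$, and we may divide by $\hat\omega_\theta+\omega_\theta>\sigma/2$. In both cases,
$$
|\hat\omega_\theta-\omega_\theta|\le C\sqrt{v/N_{\rm eff}}. \tag{11}
$$
By (10) and (11), $\max\{\hat\omega_\theta,N_{\rm eff}^{-1/2}\}$ is within a factor $C\sqrt v$ of $\sigma$. Hence
$$
|u(\hat\omega_\theta)-v|+|u(\omega_\theta)-v|\le C\log v. \tag{12}
$$

*3. Means.* Take a maximal subset $\mathcal N$ of the shell with pairwise $\omega$-distances greater than $\epsilon$. By (1) and (5),
$$
\log|\mathcal N|\le\log\sigma^{-2}+C\log v .
$$
Bernstein's inequality and a union bound give, with $y=v+C\log v$,
$$
|\hat\delta_{\theta'}-\delta_{\theta'}|\le\omega_{\theta'}\sqrt{2y/N_{\rm eff}}+y/N_{\rm eff}\qquad(\theta'\in\mathcal N).
$$
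Every $\theta$ in the shell is within $\epsilon$ of some $\theta'\in\mathcal N$, and $\omega_{\theta'}\le\omega_\theta+\epsilon$. Apply (9) with radius $\epsilon$ to the centered differences in both groups. This yields
$$
|\hat\delta_\theta-\delta_\theta|\le\omega_\theta\sqrt{\frac{2y}{N_{\rm eff}}}+\frac{C\sigma}{\sqrt{vN_{\rm eff}}}+\frac{Cv}{N_{\rm eff}} .
$$

*4. Conclusion.* Insert (10) and (11), and use $(\sqrt{2y}+C/\sqrt v)^2\le2y+C'$. We get
$$
|\hat\delta_\theta-\delta_\theta|\le\hat\omega_\theta\sqrt{\frac{2(v+C\log v)}{N_{\rm eff}}}+\frac{Cv}{N_{\rm eff}} .
$$
The numbers $v$, $u(\hat\omega_\theta)$ and $u(\omega_\theta)$ are at least $3$. By (12), they are comparable and differ by at most a constant times the logarithm of any one of them. So the right side is at most $h_{C_0}(\hat\omega_\theta)$ for an absolute $C_0$. A second use of (11) and (12) gives $h_{C_0}(\hat\omega_\theta)\le h_{C_1}(\omega_\theta)$. ∎

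### A.3 Critical smoothness: proof of Theorem 6

*(a)* Use the shells $2^{-j-1}<\omega_\theta\le2^{-j}$ for all $j\ge0$, with $\sigma,v,\epsilon,x$ and $\mathcal N$ as in Appendix A.2. The Gaussian tail bound gives $|G(\varphi_{\theta'})|\le\omega_{\theta'}\sqrt{2(v+C\log v)}$ on $\mathcal N$, except with probability $e^{-x}$.

By (5) with $\sigma=1$, the differences $\varphi_\theta-\varphi_{\theta'}$ have polynomial covering numbers for $\omega$. Dudley's bound and Gaussian concentration show that, except with probability $e^{-x}$, all differences of seminorm at most $\epsilon$ satisfy
$$
|G(\varphi_\theta-\varphi_{\theta'})|\le C\epsilon\sqrt{x+\log(e/\epsilon)}\le C\omega_\theta/\sqrt v .
$$
This term is absorbed as in Step 4 above. Summing the failure probabilities proves the first claim. The second follows from $\sqrt{2(v+C\log v)}\le\sqrt{2v}+C'$.

*(b)* Let $\mu$ be uniform on $[-2,2]^d$. The positions $f_0=r-p_1$ and $f_i=r+p_i$, $1\le i\le d$, of $d+1$ faces of the window are free coordinates for $\theta$. Their normal coordinates are $y_0=-a_1$ and $y_i=a_i$.

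Let $w\to0$ and $M=\lfloor1/(w\log(1/w))\rfloor$. For $0\le i\le d$ and $1\le j\le M$, consider the slab where $y_i\in[1+(j-1)w,1+jw)$ and the other $d-1$ coordinates lie in $[-1/4,1/4]$. These slabs are disjoint. Choose a bounded function $\chi$ on $[-1/2,1/2]$ that is orthogonal to all polynomials of degree at most $2k$ and has $\int_{-1/2}^0\chi(t)|t|^k\,dt>0$. Transplant it along $y_i$ to each slab and normalize it in $L^2(\mu)$, obtaining orthonormal functions $e_{ij}$. With independent standard normal $\gamma_{ij}$, put
$$
G(f)=\sum_{i,j}\gamma_{ij}\langle f,e_{ij}\rangle_\mu .
$$
Bessel's inequality gives the required variance bound.

Place each $f_i$ at the midpoint of a slab $j_i$, so that $p\to0$ and $r\to1$. On the slabs $(i,j)$ with $j\ne j_i$, the window is a polynomial in $y_i$ of degree at most $2k$, and the inner product vanishes. On slab $(i,j_i)$ it vanishes for $y_i>f_i$. For $y_i<f_i$ it equals $(1+o(1))(f_i-y_i)^k$ times a positive function of the other coordinates, which by symmetry is the same for every face. Consequently, for a constant $c>0$,
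$$
G(\varphi_\theta)=cw^{k+1/2}\sum_{i=0}^d(1+o(1))\gamma_{ij_i},\qquad
\omega_\theta^2=(d+1+o(1))c^2w^{2k+1},
$$
uniformly in the $j_i$. Choose each $j_i$ to maximize $\gamma_{ij}$. Then $G(\varphi_\theta)/\omega_\theta=(1+o_{\mathbb P}(1))\sqrt{2(d+1)\log(1/w)}$, whereas $\Gamma(\omega_\theta)\sim\sqrt{2(2k+1)\log(1/w)}$. ∎

### A.4 Calibration and spatial extent: proofs of Corollaries 1 and 2

*Corollary 1.* Given the data, $G^*$ is Gaussian, continuous in $\theta$, and has standard deviation $\hat\omega_\theta$. Inequality (1) holds for the empirical laws, so Theorem 6(a) applies. For $0<\beta<1$, let $F_\beta(x)=x\sqrt{2(v+C\log v)}$ with $v=\log\{e^3/(\beta x^2)\}$. This function increases on $(0,1]$, because $v\ge3$. Thus $|G_\theta^*|\le F_\alpha(\tilde\omega_\theta)$ for all $\theta$ with conditional probability at least $1-\alpha$, which bounds $\hat\kappa$.

For coverage, put $Z_\theta=\sqrt{N_{\rm eff}}(\hat\delta_\theta-\delta_\theta)$ and fix $\beta$. By Theorem 1 at level $\beta$, we have $|Z_\theta|\le F_\beta(\tilde\omega_\theta)+o(\tau)$ for all $\theta$, with probability at least $1-\beta$. Choose $\sigma_0$ such that $F_\beta(x)/x-\Gamma(x)<\eta/2$ for $x\le2\sigma_0$. The $\tilde\omega_\theta$ converge uniformly in probability to the limiting standard deviations. Since $\hat\kappa\ge0$, the landmarks whose limiting standard deviation is below $\sigma_0$ are all covered with probability at least $1-\beta-o(1)$.

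The responses form a Donsker class, so $Z$ and, conditionally, $G^*$ converge to the same Gaussian process (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.9.6). Over the remaining landmarks, if there are any, the two penalized suprema therefore have the same limit law. Let $\kappa$ be its $(1-\alpha)$-quantile. Then $\hat\kappa\ge\kappa-\eta/2$ with probability tending to one. The supremum for $Z$ is below $\kappa+\eta/2$ with probability at least $1-\alpha-o(1)$. Let $\beta\downarrow0$. ∎

*Corollary 2.* A reported landmark has $\delta_\theta\ne0$, so its square meets $S$. This gives the lower bound on $\hat d$. Every landmark with $|\delta_\theta|>2h_{C_1}(\omega_\theta)$ is reported, which gives the upper bound.

With bounded densities, (1) gives $\omega_\theta\le Cr$, and so
$$
h_{C_1}(\omega_\theta)\le C\bigl(r\sqrt{\log N_{\rm eff}/N_{\rm eff}}+\log N_{\rm eff}/N_{\rm eff}\bigr).
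$$
This is less than $c_0r^{2+\beta}/2$ when $r$ is a large multiple of the stated rate. For that $r$, we get $\hat d(x)\le d(x,S)+2r$. ∎

### A.5 Detection: proof of Theorem 3

Apply Theorem 1 at the level $\beta=\min\{\alpha,1/\log(1/\bar\sigma)\}$, which tends to zero. At this level, uniformly over the range,
$$
u(\omega)=(1+o(1))\log\omega^{-2},\qquad h_{C_1}(\omega)=(1+o(1))b(\omega).
$$
The intervals at level $\alpha$ are no wider than those at level $\beta$. So, with probability tending to one, every half-width and every error $|\hat\delta_\theta-\delta_\theta|$ in range is at most $(1+o(1))b(\omega_\theta)$. This proves (b). For a single landmark, Chebyshev's inequality improves the error to $o_{\mathbb P}(b(\omega_\theta))$, which proves (a). ∎

### A.6 Lower bounds: proof of Theorem 4

The next lemma reduces the problem to independent blocks. Its last steps are the usual truncation argument (see Dümbgen and Spokoiny, 2001) and the usual bound for exact recovery (see Butucea et al., 2018).

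**Lemma A.2.** *Let $\Pi$ be a law, and let $B_1,\dots,B_\ell$ be disjoint events, where $\ell\to\infty$. Let $g_j$ vanish outside $B_j$, with $|g_j|\le1$, $\Pi g_j=0$ and $v_j=\Pi g_j^2$. Suppose $N_{\rm eff}\min_jv_j/\log\ell\to\infty$. For $0<c<1$, put*
$$
t_j=c\sqrt{\frac{2\log\ell}{N_{\rm eff}v_j}},\qquad
\frac{dP_z}{d\Pi}=1+\frac{m'}N\sum_jz_jt_jg_j,\qquad
\frac{dQ_z}{d\Pi}=1-\frac mN\sum_jz_jt_jg_j .
$$
*Then the uniform mixture of the sample laws over the unit vectors $z$ is at total variation distance $o(1)$ from the sample law at $z=0$. Conclusion (b) of Theorem 4 also holds.*

*Proof.* We have $\max_jt_j\to0$. Let $q_j=\Pi(B_j)\ge v_j$, and fix $\rho>1$ and $\gamma$ with $\rho c^2<\gamma<1$. Consider the experiment that supplies, for each $j$, $\lceil\rho mq_j\rceil$ draws from $P_z(\cdot\mid B_j)$ and $\lceil\rho m'q_j\rceil$ draws from $Q_z(\cdot\mid B_j)$.

The probabilities of the $B_j$, and the laws outside their union, do not depend on $z$. We can therefore simulate the original samples from this experiment unless some cell count exceeds its allowance. By Chernoff's bound, this has probability at most $2\ell\exp(-c_\rho N_{\rm eff}\min_jq_j)=o(1)$. It suffices to treat the new experiment. Its blocks are independent, with laws $F_{j,z_j}$.

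Let $a\in\{0,2\}$. By Taylor expansion, under $F_{j,1}$ the variable $\log(dF_{j,1}/dF_{j,a})$ has mean
$$
(1+o(1))\frac\rho2t_j^2v_j\frac{mm'^2+m'm^2}{N^2}=(\rho c^2+o(1))\log\ell
$$
and variance $O(\log\ell)$, uniformly in $j$. Hence
$$
\min_jF_{j,1}\{dF_{j,1}/dF_{j,a}\le\ell^\gamma\text{ for }a=0,2\}\to1. \tag{13}
$$

Let $L_j=dF_{j,1}/dF_{j,0}$. Under $z=0$, the average of the variables $L_j\mathbf 1\{L_j\le\ell^\gamma\}$ has mean $1-o(1)$ by (13), and variance at most $\ell^{\gamma-1}$. The discarded part is nonnegative with mean $o(1)$. Thus $\ell^{-1}\sum_jL_j\to1$ in $L^1$, which is the first claim.

By (13), we also have $\int\min\{dF_{j,0},dF_{j,2}\}\ge\ell^{-\gamma}/2$ for large $\ell$. Under the uniform prior on $\{0,2\}^\ell$, the posterior factorizes. The best probability of exact recovery is therefore at most $(1-\ell^{-\gamma}/4)^\ell\to0$. ∎

*Proof of Theorem 4.* Shrink the given square so that it stays away from the diagonal. Place in it $\ell_0\asymp r^{-2}$ disjoint landmarks of radius $r$. Let $H_j$ be the event that the diagram meets the $j$th neighborhood. The density bounds give
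$$
P_*(H_j)\le Cr^2,\qquad \mathbb E\Phi_j^2\asymp r^2,\qquad(\mathbb E\Phi_j)^2=O(r^4).
$$

We first thin this family so that its members are rarely met together. Keep each index independently with probability $\eta=1/\log(1/r)$. A diagram meets at most $n$ neighborhoods. Given that $j$ is kept, the $P_*$-probability of meeting both $j$ and another kept neighborhood thus has expectation at most $n\eta P_*(H_j)$. By Markov's inequality, the expected number of kept indices for which it is at most $2n\eta P_*(H_j)$ is at least $\eta\ell_0/2$. Fix such an outcome, retain $\ell=\lfloor\eta\ell_0/2\rfloor$ of these indices, and renumber them.

Let $A_j$ be the event that the diagram meets the $j$th retained neighborhood and no other. Let $A_0$ be the event that it meets none. Then $P_*(H_j\setminus A_j)=O(\eta r^2)$ and $P_*(A_0)=1-O(\eta)$. Attach to the diagram an independent variable $V$, uniform on $\{1,\dots,\ell\}$, and let $\Pi$ be the joint law. Put
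$$
B_j=A_j\cup(A_0\cap\{V=j\}),\qquad g_j=\Phi_j\mathbf 1_{A_j}-\kappa_j\mathbf 1_{A_0\cap\{V=j\}},
$$
where $\kappa_j=\ell\,\mathbb E[\Phi_j\mathbf 1_{A_j}]/P_*(A_0)=O(\eta)$ makes $g_j$ centered. Then $\Pi(\Phi_jg_i)=0$ for $i\ne j$. Both $v_j$ and $\Pi(\Phi_jg_j)$ equal $(1+o(1))\operatorname{Var}_{P_*}\Phi_j$.

Apply Lemma A.2 and discard $V$, which can only lose information. The resulting densities are uniformly $1+o(1)$. Hence $\omega_j^2=(1+o(1))v_j$ and $\log\ell=(1+o(1))\log\omega_j^{-2}$. Finally,
$$
\delta_j=z_jt_j\Pi(\Phi_jg_j)=z_j(c+o(1))b(\omega_j).\qquad ∎
$$

### A.7 Counts in squares: proof of Theorem 5

*(a)* We prove (5) for squares, with the bound replaced by
$$
Cn^3\sigma^{-4}(\sigma/\epsilon)^6. \tag{14}
$$
Open squares form a VC class and are pointwise limits of rational squares. Appendices A.2 and A.5 then apply with $v=\log\{e^3/(\alpha\sigma^4)\}$.

Choose at most $C\epsilon^{-2}$ vertical and horizontal lines, at least one of each, such that every open strip they determine has $\mu$-mass at most $(\epsilon/8)^2$. Move a given square horizontally by the least amount that puts a vertical side on a line, and then do the same vertically. Include or exclude each side so that the new square meets exactly the same lines as the old one. The two sets differ only within four open strips, so their $\omega$-distance is at most $\epsilon/4$.

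The moved squares have seminorm at most $2\sigma$ and pairwise distances greater than $\epsilon/2$. Each has a corner at a crossing of two lines. Fixing the crossing, the choice of corner and the included sides gives a chain of nested sets. There are at most $C\epsilon^{-4}$ chains.

Let $M$ be the count in a moved square $E$, and let $c_P$ be an integer nearest to $\mathbb E_PM$. Since $M$ is an integer,
$$
|\mathbb E_PM-c_P|\le\mathbb E_P(M-c_P)^2\le2\operatorname{Var}_PM .
$$
Define $c_Q$ similarly. Then $\mu(E)$ is within $8n\sigma^2$ of $(m'c_P+mc_Q)/(Nn)$. By (1), two moved squares in the same chain have masses differing by more than $\epsilon^2/4$. For each chain and each of the $(n+1)^2$ pairs $(c_P,c_Q)$, there are thus at most $1+64n\sigma^2/\epsilon^2$ squares. This proves (14).

*(b)* We use coordinates that can afterwards be scaled and translated into the frame. Let $U,V$ be independent and uniform on $[0,1/4]$. Let $P_*$ be the law of
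$$
\{(U-1,0),\ (U+1,0),\ (0,V-1),\ (0,V+1)\}.
$$
Take intervals $(x,x+w)$ and $(y,y+w)$ in $[0,1/4]$. The square $(x-1,x+1+w)\times(y-1,y+1+w)$ contains exactly
$$
2+\mathbf 1\{x<U<x+w\}+\mathbf 1\{y<V<y+w\} \tag{15}
$$
points.

Divide $[0,1/4]$ into $\ell=\lfloor\sigma^{-2}/\log(1/\sigma)\rfloor$ equal intervals $B_j$. In each, choose an open interval $I_j$ of probability $\sigma^2$. Put $g_j=\mathbf 1_{I_j}-\ell\sigma^2\mathbf 1_{B_j}$, so that $v_j=\mathbb E[\mathbf 1_{I_j}g_j]=(1+o(1))\sigma^2$. For the alternative $(i,j)$, tilt $U$ at index $i$ and $V$ at index $j$ as in Lemma A.2, keeping them independent.

The uniform mixture over $(i,j)$ is the product of a mixture for the $U$-samples and a mixture for the $V$-samples. By Lemma A.2, it is at total variation distance $o(1)$ from the null law. By (15), the square associated with $I_i$ and $I_j$ has
$$
n\omega_\theta=(1+o(1))\sqrt2\,\sigma,\qquad
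n\delta_\theta=(2c+o(1))\,\sigma\sqrt{\frac{2\log\ell}{N_{\rm eff}}}.
$$
Since $\log\ell\sim\log\omega_\theta^{-2}$, this gives $\delta_\theta=(c+o(1))\sqrt2\,b(\omega_\theta)$. ∎
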